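# Minimax estimation of the noise level function from the homogeneous regions of a single image

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many blind noise estimators rest on one premise: some regions of the image are flat. We determine the accuracy that this premise allows. The image has values in $[0,1]$ and consists of $K$ blocks of $N$ pixels, $2\le N\le K$. Each of $J\ge5$ intensity bins contains the level of at least $M$ constant blocks, with $JM\le K/2$. Their positions are unknown and the other blocks are arbitrary. The noise is independent across pixels, has bounded fourth moments, and its distribution is unknown. For large $K$ and fixed $J$, the minimax uniform error on a quadratic noise level function with second derivative at least $-2$ is of order

$$r=\min\Big\{1,\ \frac{\log(K/M)}{N}+\frac{\log^2(K/M)}{\sqrt N\,\log^{3/2}K}\Big\}.$$

At a fixed proportion of flat blocks, more blocks therefore help only logarithmically, and eventually not at all. For non-parametric noise level functions whose second derivative is bounded and at least $-2-\delta$, with $0\le\delta\le1$ and $J\le N$, the order is $r+J^{-2}+\delta$. Hence $-2$ is the exact curvature threshold for uniform consistency. The rate $r$ is also optimal for the covariance of an additive stationary noise with a fixed dependence range. The optimal estimator never decides which blocks are homogeneous.

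**Key words.** Noise level function, homogeneous regions, signal-dependent noise, minimax rate, Chebyshev polynomials

**AMS subject classifications.** 62G05, 62C20, 62H35, 94A08

## 1. Introduction.

Restoration algorithms need the variance of the noise as a function of the intensity, called the noise level function (NLF). When only one image is available and the noise distribution is unknown, some assumption must separate noise from content.

One option is to assume that the whole signal is regular. Optimal rates for variance functions are then known [13], but textured images are excluded. Another is to model the noise, for instance as Poissonian-Gaussian or with an affine variance [5, 1]. Recent minimax results for blind denoising [11] assume Gaussian noise and a known law of the signal.

A third option assumes only that the image contains flat areas. One may then take a lower envelope [8] or a low percentile [3] of local variances, or scan for an empty window [6]. Sutour, Deledalle and Aujol [12] made this approach independent of the noise distribution. They select blocks with Kendall's rank test and fit a second order polynomial to their means and variances. Their analysis covers the detection of a step and the error, of order $N^{-1/2}$, on one flat block of $N$ pixels. They expect the error to decrease with the number of selected blocks, unless false detections interfere. They leave open the cases of general NLFs and of correlated noise. To our knowledge, neither the best achievable error nor the conditions for identifiability were known in this model.

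The closest statistical result is due to Carpentier, Delattre, Roquain and Verzelen [2]. Given $K$ Gaussian variables of unit variance, $M\le K/2$ of which have the smallest mean, they estimate this mean at the optimal rate $\log^2(K/M)/\log^{3/2}K$. We borrow their idea of inverting tests built on a Chebyshev polynomial of an exponential. We also use their moment matching strategy, which goes back to [7]; see also [14]. Their estimator needs the exact Laplace transform of the noise, which is unavailable here. Error floors are known in two related settings: variance estimation with sparse means and an unknown noise law [4], and learning from corrupted batches [10].

Our main result, Theorem 2.3, gives the minimax error of NLF estimation from homogeneous blocks, with no logarithmic gap. It assumes independent noise with bounded fourth moments, at least as many blocks as pixels per block, and a guaranteed share of flat blocks of at most one half, spread over the intensity range. In Section 3 we construct a test whose mean can be computed exactly whatever the noise distribution. Section 4 turns it into an estimator of the NLF through a convexity argument. Section 5 presents the matching lower bounds. Section 6 treats additive noise with a finite dependence range, and shows when knowing that the noise is Gaussian helps. Section 7 concludes, and the proofs are gathered in the appendices.

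## 2. Context and notations.

The domain $\Omega\subset\mathbb Z^2$ is divided into $K$ disjoint blocks of $N$ pixels. The clean image $g^0\in[0,1]^\Omega$ is deterministic. We observe independent variables $(G_i)_{i\in\Omega}$ such that

$$\mathbb E[G_i]=g^0_i,\qquad \mathrm{Var}[G_i]=V(g^0_i),\qquad \mathbb E[G_i^4]\le B, \tag{2.1}$$

where $V$ is the NLF and $B\ge20$ is a fixed constant. Independence cannot be weakened to absence of correlation: a white noise multiplied by one random amplitude is uncorrelated, and a single image reveals only one draw of this amplitude.

A block is *homogeneous* if $g^0$ is constant on it, and this constant is its *level*. The *bins* are the intervals $I_j=[(j-1)/J,j/J]$, $1\le j\le J$. Our only assumption on the image is:

$$\text{each bin contains the level of at least } M \text{ homogeneous blocks.} \tag{2.2}$$

For $\delta\in[0,1]$, let $\mathcal V_\delta$ be the set of functions $V:[0,1]\to[0,B]$ with a Lipschitz derivative and $-2-\delta\le V''\le B$ almost everywhere. Let $\mathcal V_{\rm quad}$ be the set of polynomials of degree at most two in $\mathcal V_0$.

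**Example 2.1 (Usual noises).** *Gaussian, Poisson, gamma and hybrid noises have $V(u)=au^2+bu+c$ with $a,b,c\ge0$. This is the model of [12], and it lies in $\mathcal V_{\rm quad}$ for $B$ large enough. A one-bit sensor has $V(u)=u(1-u)$, hence $V''=-2$.*

**Example 2.2 (White texture).** *Take standard Gaussian noise, and draw the clean pixels of a block independently and uniformly in $\{0,1\}$. The noisy pixels are i.i.d. with a continuous law, so their ranks are uniform and independent of their order statistics. Any rank-based detector accepts this block as often as a flat one, although its variance is $5/4$ instead of $1$.*

The minimax risk is

$$\mathcal R(\mathcal V)=\inf_{\hat V}\ \sup\ \mathbb E\|\hat V-V\|_\infty ,$$

where the supremum runs over $V\in\mathcal V$ and over all images and noises satisfying (2.1) and (2.2). We set $L=\log K$, $\ell=\log(K/M)$ and

$$r_N(x)=\min\Big\{1,\ \frac xN+\frac{x^2}{\sqrt N\,L^{3/2}}\Big\},\qquad r=r_N(\ell). \tag{2.3}$$

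Note that $r_N(tx)\ge t^2r_N(x)$ for $0\le t\le1$. We write $[z]_A$ for the projection of $z$ on $[-A,A]$, and $\asymp$ for equality up to constant factors.

**Theorem 2.3.** *Let $2\le N\le K$, $J\ge5$, $M\ge1$, $2JM\le K$ and $K\ge K_0$.*

*(i) With $K_0$ and the constants depending only on $B$ and $J$,*
$$\mathcal R(\mathcal V_{\rm quad})\asymp r .$$
*The lower bound already holds for polynomials with nonnegative coefficients.*

*(ii) If $J\le N$ then, with $K_0$ and the constants depending only on $B$,*
$$\mathcal R(\mathcal V_\delta)\asymp r+J^{-2}+\delta\qquad\text{for all }\delta\in[0,1].$$

Since $\ell\le L$, the last term in $r$ is at most $\sqrt{\ell/N}$. A quadratic NLF can thus be estimated consistently if and only if $N/\log(K/M)\to\infty$. Three regimes illustrate the rate.

| Homogeneous blocks | Number of blocks | $\mathcal R(\mathcal V_{\rm quad})$ |
|---|---|---|
| $M\le\sqrt K$ | $\log K\le N$ | $\sqrt{\log K/N}$ |
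| $M\asymp K$ | $\log K\le N^{1/3}$ | $N^{-1/2}(\log K)^{-3/2}$ |
| $M\asymp K$ | $\log K\ge N^{1/3}$ | $1/N$ |

Five bins are necessary in (i). If $J\le4$, an image with two gray levels can satisfy (2.2), and two values do not determine a parabola.

## 3. Global detection of homogeneous areas.

Example 2.2 suggests that blocks should not be classified one by one. We test instead whether the image contains *many* blocks of low energy, without locating them.

In this section, $Z_{kj}$, for $1\le k\le K$ and $1\le j\le m$, are independent variables with $\mathbb E[Z_{kj}^2]\le1$, and $m\le K$. They will be local energies measured in block $k$. We put

$$\mu_{kj}=\mathbb E[Z_{kj}],\qquad \mu_*=\min_{k,j}\mu_{kj},\qquad \mu_k=\frac1m\sum_j\mu_{kj},$$

and $\mu_{(M)}$ is the $M$-th smallest of the $\mu_k$. We fix $\kappa\in(0,1]$, and set $\gamma=\kappa/3$ and $D=\lfloor L/30\rfloor$. The Chebyshev polynomial of degree $D$ is denoted by $T_D$.

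### 3.1. A distribution-free statistic.

**Definition 3.1.** *A triple $(s,p,\eta)$ is admissible if $s\in[-1,1]$ and $\eta\in(0,1]$ are multiples of $1/m$, $p$ is an integer in $[1,D/2]$, and*

$$\eta\ \ge\ \eta_p:=\frac{16p}{\gamma^2m}+\frac{p^2}{\sqrt m\,D^{3/2}}. \tag{3.1}$$

*For such a triple, let $\theta=(p/D)^2$, $\lambda=\theta/(m\eta)$ and*

$$Q(y)=T_D\big(2e^{(1+2\gamma)\theta}y-1\big)=\sum_{d=0}^Da_dy^d .$$

*The score of block $k$ is*

$$W_k=\sum_{d=0}^Da_d\prod_{j=1}^m\Big(1-(1-e^{-d\lambda})\frac{Z_{kj}-s}{2}\Big). \tag{3.2}$$

*The triple is said to fire if $\frac1K\sum_k[W_k]_{K^{3/10}}>3$.*

The score is affine in each $Z_{kj}$, so its mean depends only on the $\mu_{kj}$. We may therefore compute this mean as if the variables were binary. This link between multi-affine polynomials and counts of bits is familiar from the approximation of Boolean functions [9].

### 3.2. Behavior of the score on textured and on flat blocks.

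**Proposition 3.2.** *Let $(s,p,\eta)$ be admissible, with $s\le\mu_*$. For every $k$:*

*(a) $\mathbb E[W_k]\ge-1$ and $\mathbb E[W_k^2]\le K^{1/5}$;*

*(b) if $\mu_k\ge s+2(1+\kappa)\eta$, then $\mathbb E[W_k]\le2$;*

*(c) if $\mu_k\le s+2\eta$, then $\mathbb E[W_k]\ge\frac\gamma4e^{2p\sqrt\gamma}-1$.*

Appendix A contains the proof. With $p$ of order $\log(K/M)$, a group of $M$ low-energy blocks outweighs all the others. The two terms of (3.1) produce the two terms of the rate. The first one comes from (b), and the second from the variance bound in (a).

### 3.3. Estimation of the lowest energy.

Let

$$\hat s_0=\min_k\frac1m\sum_j[Z_{kj}]_{\sqrt{m/L}}+12\sqrt{L/m}.$$

We define $\hat s$ as the smallest of $1$, $\hat s_0$, and the numbers $s+2(1+\kappa)\eta$ over all triples that fire.

**Theorem 3.3.** *Let $K$ exceed an absolute constant. With probability at least $1-K^{-5}$, for all $1\le M\le K/2$,*

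$$\mu_*\ \le\ \hat s\ \le\ (1+\kappa)\mu_{(M)}-\kappa\mu_*+C_\kappa\,r_m\big(\log(K/M)\big). \tag{3.3}$$

The proof is in Appendix B. The estimator does not use $M$, and the variables need not share a distribution.

## 4. Model estimation.

### 4.1. Supporting parabolas.

With signal-dependent noise, texture may *decrease* the local variance, because it can visit intensities where the noise is weaker. To obtain a one-sided effect, we compare $V$ with parabolas. For $q(u)=au^2+bu+c$ and two distinct pixels $i,i'$, let

$$Z^q=\tfrac12(G_i-G_{i'})^2-aG_iG_{i'}-\tfrac b2(G_i+G_{i'})-c .$$

Put $u=g^0_i$ and $u'=g^0_{i'}$. By independence, and since $2uu'=u^2+u'^2-(u-u')^2$,

$$\mathbb E[Z^q]=\frac{(V-q)(u)+(V-q)(u')}{2}+\frac{1+a}{2}(u-u')^2 . \tag{4.1}$$

If $q''\ge-2$, this is at least $\min_{[0,1]}(V-q)$ for every image. On a homogeneous block of level $u$, it equals $(V-q)(u)$.

### 4.2. Noise level function estimation from all blocks.

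Let $\mathcal Q$ be the finite set of parabolas with $a\ge-1$ whose coefficients are multiples of $1/N$ in $[-4B,4B]$. Choose $m=\lfloor N/2\rfloor$ disjoint pairs of pixels in each block. For $q\in\mathcal Q$, the corresponding variables $Z^q_{kj}$ are independent, and their $L^2$ norms are bounded by a constant $C_B$. We apply Section 3.3 to $Z^q_{kj}/C_B$ with $\kappa=1/600$, multiply the result by $C_B$, and call it $\hat s(q)$.

**Definition 4.1.** *For a continuous function $f$ on $[0,1]$, let*
$$\Psi(f)=(1+\kappa)\min_j\max_{I_j}f-\kappa\min_{[0,1]}f .$$
*The estimator $\hat V$ is a measurable minimizer, over the compact set $\mathcal V$, of*

$$\Delta(U)=\max_{q\in\mathcal Q}\ \max\Big\{\min_{[0,1]}(U-q)-\hat s(q),\ \ \hat s(q)-\Psi(U-q)\Big\}.$$

**Theorem 4.2.** *Assume (2.1), (2.2), $V\in\mathcal V$, $2\le N\le K$, $J\ge5$ and $2JM\le K$, with $K$ larger than an absolute constant. Then $\mathbb E\|\hat V-V\|_\infty\le Cr$ if $\mathcal V=\mathcal V_{\rm quad}$, and $\mathbb E\|\hat V-V\|_\infty\le C(r+J^{-2}+\delta)$ if $\mathcal V=\mathcal V_\delta$. The constant $C$ depends only on $B$.*

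This is proved in Appendix C, and gives the upper bounds of Theorem 2.3. Strictly above the curvature threshold, the method recovers more than the variance.

**Corollary 4.3.** *In the setting of Theorem 4.2 with $\mathcal V=\mathcal V_0$, assume that $V''\ge-2+\alpha$ for a known $\alpha\in(0,1]$. Let $f:\mathbb R\to[0,1]$ satisfy $\mathbb E[f(G_i)]=F(g_i^0)$, where $F:[0,1]\to[0,1]$ has a 1-Lipschitz derivative. Then $F$ can be estimated with expected uniform error at most $C(r+J^{-2})/\alpha$.*

*Proof.* Add $\frac\alpha2(f(G_i)+f(G_{i'}))$ to $Z^q$. Then (4.1) holds with $V+\alpha F$ in place of $V$, and this function belongs to $\mathcal V_0$ with $B+1$ in place of $B$. The proof of Theorem 4.2 uses the noise only through independence, (4.1) and the $L^2$ bound. We can thus estimate both $V+\alpha F$ and $V$, and subtract. ∎

Taking for $f$ the indicator of a half-line estimates the distribution function of the noisy pixel as a function of the intensity, provided this dependence is smooth.

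## 5. Lower bounds.

The obstruction is that a few isolated dots can belong either to the noise or to the image. We write $\chi^2(\tilde P\|P)=\int(d\tilde P/dP-1)^2dP$.

**Proposition 5.1.** *Let $\chi\ge1$, $K\ge3$ and $0<x\le L$. There exist a number $\varepsilon$ with $c_\chi r_N(x)\le\varepsilon\le r_N(x)/5$, and two random subsets $S_0,S_1$ of a block, such that*

$$\mathbb P(S_0=\emptyset)\ge e^{-x},\qquad \mathbb P(S_1=\emptyset)\ge e^{-x},\qquad \mathbb E\big[(1-\varepsilon)^{-\#S_1}\big]\le e^x, \tag{5.1}$$

*and with the following property. Let $\chi^2(\tilde P\|P)\le\chi$. For $h\in\{0,1\}$, let $\mathbf F_h$ be the law of a block whose pixels, given $S_h$, are independent, with law $\tilde P$ on $S_h$ and $(1-h\varepsilon)P+h\varepsilon\tilde P$ elsewhere. Then $\mathbf F_0$ and $\mathbf F_1$ are within $K^{-2}$ in total variation.*

The proof is in Appendix D. Appendix E applies this proposition to black and white dots, and obtains the term $r$ of Theorem 2.3. It also gives the terms $J^{-2}$ and $\delta$. The latter has a geometric cause. When $u^2+V(u)$ is allowed to be non-convex, a mixture of other intensities can reproduce a flat block exactly.

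## 6. Additive and spatially correlated noise.

We now replace (2.1) by $G=g^0+\xi$, where $\xi$ is a centered stationary field on $\mathbb Z^2$ of unknown law, and $\mathbb E[G_i^4]\le B$. We assume that $\xi$ has *range* $\rho\in\mathbb N^*$: its restrictions to two sets at $\ell^\infty$ distance at least $\rho$ are independent. The blocks are squares of side at least $3\rho$. We replace (2.2) by the assumption that at least $M$ blocks are homogeneous, at arbitrary levels. The target is the covariance $\sigma(v)=\mathbb E[\xi_0\xi_v]$.

**Theorem 6.1.** *Let $N\le K$, $1\le M\le K/2$ and $K\ge K_0$. The constants below depend only on $B$ and $\rho$.*

*(i) The minimax risk for the loss $\max_v|\hat\sigma(v)-\sigma(v)|$ is of order $r$. The lower bound already holds for the variance of an i.i.d. noise.*

*(ii) If $\log K\le N^{1/3}$, the risk remains of order $r$ when the noise is known to be white and Gaussian, with variance in $[1,6/5]$.*

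The proof is in Appendix F. Ignoring the noise distribution thus costs only a constant factor as long as $\log K\le N^{1/3}$.

Some such restriction is necessary. For white Gaussian noise, $t>0$ and $i\ne i'$, the mean of $\cosh(t(G_i-G_{i'}))$ lies between $e^{t^2\sigma(0)}$ and $e^{t^2\sigma(0)+t}$. Averaging over disjoint pairs gives $\sigma(0)$ within $1/t+o(1)$ as $K\to\infty$, for every $t$. The floor $\ell/N$ is therefore caused by the unknown distribution.

## 7. Discussion and conclusion.

Under (2.1) and (2.2), flat areas determine the NLF with an accuracy governed by their size, and only logarithmically by their number. With blocks of fixed size, no estimator is uniformly consistent, however large the image. Conversely, a vanishing proportion of flat blocks suffices if they are large enough. The polynomial model can be replaced by a curvature condition, and this condition cannot be relaxed.

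These are worst-case statements over textures, and they do not contradict the good results reported on natural images in [12]. They show that a faster guarantee requires an assumption on the non-homogeneous part of the image, or on the noise. Our constants are large, and we make no claim about the numerical performance of the estimator. We have not treated images guaranteed to be almost entirely flat, spatially varying NLFs, or noise that is both correlated and signal-dependent.

## Appendix A. Proof of Proposition 3.2.

**Preliminary results.** For $0\le w\le1$ we have

$$\tfrac12e^{2D\sqrt w}\le T_D(2e^w-1)\le e^{3D\sqrt w}. \tag{A.1}$$

Indeed, $T_D(2e^w-1)=T_{2D}(e^{w/2})=\cosh(2Dy)$, where

$$y=\operatorname{arccosh}e^{w/2}=\tfrac w2+\log\big(1+\sqrt{1-e^{-w}}\big)\le\tfrac32\sqrt w ,$$

and $y\ge\sqrt w$ because $\cosh\sqrt w\le e^{w/2}$.

We also use Chernoff's bound. If $\Sigma$ is a sum of independent Bernoulli variables and $\mathbb E[\Sigma]\ge\mu$, then

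$$\mathbb P(\Sigma\le(1-t)\mu)\le e^{-t^2\mu/2},\qquad 0\le t\le1. \tag{A.2}$$

*Proof.* Let $X_j=(Z_{kj}-s)/2$ and $x_j=\mathbb E[X_j]$. Then $\mathbb E[X_j^2]\le1$, and $x_j\in[0,1]$ since $s\le\mu_*$. Let $\Sigma$ be a sum of independent Bernoulli variables with parameters $x_1,\dots,x_m$. Since $\mathbb E[e^{-d\lambda\Sigma}]=\prod_j(1-(1-e^{-d\lambda})x_j)$, we get the exact identities

$$\mathbb E[W_k]=\mathbb E\big[Q(e^{-\lambda\Sigma})\big],\qquad \mathbb E[\Sigma]=\frac m2(\mu_k-s). \tag{A.3}$$

We have $\theta\le1/4$ and $1+2\gamma\le5/3$, hence $(1+2\gamma)\theta\le1/2$. The polynomial $T_D$ is bounded by $1$ on $[-1,1]$ and increases on $[1,\infty)$. With (A.1), this gives

$$-1\le Q\le Q(1)\le e^{4p}\quad\text{on }[0,1]. \tag{A.4}$$

*(a)* The first claim follows from (A.3) and (A.4). For $\beta=1-e^{-d\lambda}\in[0,D\lambda]$,

$$\mathbb E[(1-\beta X_j)^2]\le1-2\beta x_j+\beta^2\le e^{D^2\lambda^2}.$$

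By (3.1), $m\eta^2\ge p^4/D^3$, so $mD^2\lambda^2\le D$. Each product in (3.2) therefore has $L^2$ norm at most $e^{D/2}$.

The roots of $Q$ are all positive, so its coefficients alternate in sign. Using $T_D(z)\le(2z)^D$ for $z\ge1$,

$$\sum_d|a_d|=|Q(-1)|\le T_D(1+2\sqrt e)\le9^D .$$

Thus $\|W_k\|_2\le(9\sqrt e)^D\le e^{3D}\le K^{1/10}$.

*(b)* Here $\mathbb E[\Sigma]\ge(1+3\gamma)m\eta$. By (A.2) and (3.1),

$$\mathbb P\big(\Sigma<(1+2\gamma)m\eta\big)\le e^{-\gamma^2m\eta/4}\le e^{-4p}.$$

Outside this event, $e^{-\lambda\Sigma}\le e^{-(1+2\gamma)\theta}$, so $|Q(e^{-\lambda\Sigma})|\le1$. By (A.4), $\mathbb E[W_k]\le2$.

*(c)* Here $\mathbb E[\Sigma]\le m\eta$. By Markov's inequality, $\Sigma\le(1+\gamma)m\eta$ with probability at least $\gamma/2$. On this event, (A.1) gives

$$Q(e^{-\lambda\Sigma})\ge T_D(2e^{\gamma\theta}-1)\ge\tfrac12e^{2p\sqrt\gamma}.$$

Elsewhere $Q\ge-1$, and the claim follows. ∎

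## Appendix B. Proof of Theorem 3.3.

*Proof.* **Concentration.** Truncating a variable $X$ at level $A$ changes its mean by at most $\mathbb E[X^2]/A$. For $\hat s_0$, this bias is at most $\sqrt{L/m}$. By Bernstein's inequality, each truncated block average deviates from its mean by more than $11\sqrt{L/m}$ with probability at most

$$2\exp\Big(-\frac{121L}{2+44/3}\Big)\le2K^{-7}.$$

Hence, with probability at least $1-2K^{-6}$,

$$\mu_{(1)}\le\hat s_0\le\mu_{(1)}+24\sqrt{L/m}. \tag{B.1}$$

Consider an admissible triple with $s\le\mu_*$. By Proposition 3.2(a), truncating $W_k$ changes its mean by at most $K^{-1/10}\le1/2$. By Hoeffding's inequality,

$$\Big|\frac1K\sum_k[W_k]_{K^{3/10}}-\frac1K\sum_k\mathbb E[W_k]\Big|\le1 \tag{B.2}$$

except with probability $2\exp(-K^{2/5}/8)$. There are at most $K^3$ triples. For large $K$, (B.1) and all the inequalities (B.2) thus hold with probability at least $1-K^{-5}$. We work on this event.

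**First inequality.** If $s+2(1+\kappa)\eta\le\mu_*$, then Proposition 3.2(b) and (B.2) show that the triple does not fire. Since also $1\ge\mu_*$ and $\hat s_0\ge\mu_*$, we get $\hat s\ge\mu_*$.

**Second inequality.** We always have $\hat s\le1\le\mu_{(M)}+2$, so we may assume $r_m(\ell)<1$. Let

$$p=\Big\lceil\frac{\ell+\log(21/\gamma)}{2\sqrt\gamma}\Big\rceil .$$

As $\ell\ge\log2$, we have $p\le C_\kappa\ell$. If $p>D/2$, then $\ell\ge c_\kappa L$. Hence $\sqrt{L/m}\le C_\kappa r_m(\ell)$, and (B.1) concludes.

Otherwise, let $s$ be the largest multiple of $1/m$ not exceeding $\mu_*$. Let $\eta$ be the smallest multiple of $1/m$ that is at least $\frac12(\mu_{(M)}-s)+\eta_p$. We claim that $\hat s\le s+2(1+\kappa)\eta$.

If $\eta>1$, this follows from $\hat s\le1$. If $\eta\le1$, the triple is admissible, and at least $M$ blocks satisfy $\mu_k\le s+2\eta$. By Proposition 3.2(a) and (c),

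$$\frac1K\sum_k\mathbb E[W_k]\ge\frac MK\,\frac\gamma4\,e^{2p\sqrt\gamma}-1>4 .$$

By (B.2) the triple fires, which proves the claim. Therefore

$$\hat s\le(1+\kappa)\mu_{(M)}-\kappa\mu_*+4\eta_p+5/m ,$$

and $4\eta_p+5/m\le C_\kappa r_m(\ell)$. ∎

## Appendix C. Proof of Theorem 4.2.

*Proof.* Let $\omega=r$ if $\mathcal V=\mathcal V_{\rm quad}$, and $\omega=r+J^{-2}+\delta$ otherwise. Note that $r\ge1/N$ and $r_m(\ell)\le3r$.

**The true NLF has a small discrepancy.** By (4.1) and (2.2), the variables $Z^q_{kj}$ satisfy $\mu_*\ge\min(V-q)$, and $\mu_{(M)}\le\max_{I_j}(V-q)$ for every $j$. Moreover $\#\mathcal Q\le CK^3$. By Theorem 3.3, with probability at least $1-CK^{-2}$,

$$\min(V-q)\le\hat s(q)\le\Psi(V-q)+Cr\qquad\text{for all }q\in\mathcal Q .$$

On this event, $\Delta(\hat V)\le\Delta(V)\le Cr$.

**Supporting parabolas.** For every $U\in\mathcal V$ and every bin $I$, there is $q\in\mathcal Q$ such that

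$$U-q\ge-C\omega\ \text{ on }[0,1],\qquad U-q\le C\omega\ \text{ on }I. \tag{C.1}$$

In the quadratic case, start from $q=U$. Otherwise, pick $v\in I$ and start from $q(u)=U(v)+U'(v)(u-v)-(u-v)^2$, for which

$$-\tfrac\delta2(u-v)^2\le U(u)-q(u)\le B(u-v)^2 .$$

Since $|U'|\le2B$, the coefficients lie in $[-4B,4B]$ in both cases, and $a\ge-1$. Rounding them towards zero gives an element of $\mathcal Q$ and changes $q$ by at most $3/N$.

**The error is small at one point of each bin.** Let $d=\|\hat V-V\|_\infty$, and let $(U,\tilde U)$ be either $(V,\hat V)$ or $(\hat V,V)$. With $q$ as in (C.1),

$$-C\omega\le\min(U-q)-\Delta(U)\le\hat s(q)\le\Psi(\tilde U-q)+\Delta(\tilde U)\le(1+\kappa)\max_I(\tilde U-U)+\kappa d+C\omega .$$

Both $\max_I(\hat V-V)$ and $\max_I(V-\hat V)$ are thus at least $-\kappa d-C\omega$. By continuity, each bin $I_j$ contains a point $v_j$ with

$$|(\hat V-V)(v_j)|\le\kappa d+C\omega .$$

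**Interpolation.** In the quadratic case, use the first bin, the last bin, and a bin containing $1/2$. The three points are at least $1/2-2/J\ge1/10$ apart. Lagrange's formula gives $d\le300(\kappa d+C\omega)$.

In the other case, any $u\in[0,1]$ lies in some $I_j\cup I_{j+1}\cup I_{j+2}$. The points $v_j$ and $v_{j+2}$ are at least $1/J$ apart and within $3/J$ of $u$. Compare $\hat V-V$ with its affine interpolant at these two points. As $|(\hat V-V)''|\le2B$, we get $d\le6(\kappa d+C\omega)+9BJ^{-2}$.

Since $\kappa=1/600$, both cases give $d\le C\omega$. The complementary event adds at most $CBK^{-2}\le Cr$ to the expected error. ∎

## Appendix D. Proof of Proposition 5.1.

**Lemma D.1.** *Let $\chi\ge1$, $1\le L\le N$ and $0<x\le L$. Set*

$$n=\lceil L\rceil,\qquad t_*=\frac1{30}\sqrt{\frac{L}{\chi N}},\qquad \varepsilon=t_*\Big(\frac{x}{3n}\Big)^2 .$$

*There are probability measures $\Pi_0$ on $[0,t_*]$ and $\Pi_1$ on $[\varepsilon,t_*]$, with $\Pi_0\{0\}\ge e^{-x}$ and $\Pi_1\{\varepsilon\}\ge e^{-x}$, that have the following property. Let $(F_t)_{0\le t\le t_*}$ be laws dominated by $F_0$ such that*

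$$\int\frac{dF_t}{dF_0}\frac{dF_{t'}}{dF_0}\,dF_0=\Gamma(tt'),$$

*where $\Gamma$ is a power series with nonnegative coefficients and $\Gamma(z)\le e^{\chi z}$ on $[0,1/2]$. Then the two mixtures $\int F_t^{\otimes N}d\Pi_h(t)$, $h=0,1$, are within $K^{-2}$ in total variation.*

*Proof.* Let $\tilde T(t)=T_n\big((t_*+\varepsilon-2t)/(t_*-\varepsilon)\big)$, and let $\varepsilon=t_0<\dots<t_n=t_*$ be the points where $\tilde T(t_j)=(-1)^j$. The Lagrange weights $w_j=\prod_{i\ne j}t_i/(t_i-t_j)$ satisfy $\sum_jw_jf(t_j)=f(0)$ for every polynomial $f$ of degree at most $n$. The sign of $w_j$ is $(-1)^j$, their sum is $1$, and $w_0\ge1$. With $y=x/(3n)\le1/3$,

$$\Theta:=\sum_j|w_j|=\tilde T(0)=T_n\Big(\frac{1+y^2}{1-y^2}\Big)\le\Big(\frac{1+y}{1-y}\Big)^n\le e^x .$$

Define

$$\Pi_0=\frac2{1+\Theta}\Big(\delta_0+\sum_{j\text{ odd}}|w_j|\delta_{t_j}\Big),\qquad \Pi_1=\frac2{1+\Theta}\sum_{j\text{ even}}w_j\delta_{t_j}.$$

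These are probability measures with the same moments up to order $n$. The two required atoms have mass at least $2/(1+\Theta)\ge e^{-x}$.

Write $\Gamma(z)^N=\sum_jc_jz^j$, with $c_j\ge0$. By the Cauchy–Schwarz inequality, the squared $L^1$ distance between the mixtures is at most the squared $L^2(F_0^{\otimes N})$ distance between their densities. The latter equals

$$\sum_{j>n}c_j\Big(\int t^j\,d(\Pi_0-\Pi_1)\Big)^2\le\sum_{j>n}c_jt_*^{2j}\le e^{-6n}\,\Gamma(e^6t_*^2)^N\le e^{-6n+L/2}\le K^{-5},$$

where we used $e^6t_*^2\le L/(2\chi N)\le1/2$. ∎

*Proof of Proposition 5.1.* Suppose first that $x^2/(\sqrt NL^{3/2})\le x/N$. Take $\varepsilon=\frac15\min(1,x/N)$ and $S_1=\emptyset$, and put each pixel in $S_0$ independently with probability $\varepsilon$. Then $\mathbf F_0=\mathbf F_1$, and $\mathbb P(S_0=\emptyset)\ge e^{-2N\varepsilon}\ge e^{-x}$.

In the opposite case, $x\le L$ forces $L<N$. Take $\varepsilon,\Pi_0,\Pi_1$ from Lemma D.1. As $L\le n\le2L$, the number $\varepsilon$ has the required size. To generate $S_h$, draw $t$ from $\Pi_h$, then include each pixel independently with probability $(t-h\varepsilon)/(1-h\varepsilon)\le t_*$. The atoms of $\Pi_0$ and $\Pi_1$ give the first two bounds of (5.1). For the third,

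$$\mathbb E\big[(1-\varepsilon)^{-\#S_1}\big]\le(1+2t_*\varepsilon)^N\le\exp\big(Nt_*^2x^2/n^2\big)\le e^x .$$

Given $t$, the pixels are i.i.d. with law $F_t=(1-t)P+t\tilde P$, for both values of $h$. Lemma D.1 applies with $\Gamma(z)=1+\chi^2(\tilde P\|P)\,z$. ∎

## Appendix E. Proof of Theorem 2.3.

Only the lower bounds remain.

**Preliminary results.** Consider two noises, with NLFs $V_0$ and $V_1$, and a random clean image for each of them. Suppose that each image satisfies the assumptions with probability at least $0.9$, and that the two laws of the observation are within $0.1$ in total variation. For any estimator, the probabilities of $\|\hat V-V_h\|_\infty\ge\frac12\|V_0-V_1\|_\infty$ under $h=0$ and $h=1$ sum to at least $0.9$. One of these events thus has probability at least $0.35$ for some valid deterministic image. Hence

$$\mathcal R\ge\tfrac16\|V_0-V_1\|_\infty . \tag{E.1}$$

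Next, let $K'\ge2M$ independent blocks each be flat at a prescribed level with probability at least $\sqrt{M/K'}$. Since $M\le\frac34\sqrt{MK'}$, (A.2) gives

$$\mathbb P(\text{fewer than }M\text{ of them are flat at this level})\le e^{-\sqrt{K'}/32}. \tag{E.2}$$

*Proof.* **The term $J^{-2}$.** Take an image made of homogeneous blocks whose levels are the centers of the bins. Compare Gaussian noises with $V_0=1$ and $V_1=1+\psi$, where $\psi\ge0$ is a smooth bump supported between two consecutive centers, of height $cJ^{-2}$ and with $|\psi''|\le1$. The observations have the same law, so $\mathcal R(\mathcal V_\delta)\ge cJ^{-2}$.

**The term $\delta$.** For $u\in[0,1]$ and $w\in[2,4]$, let $\Lambda(u,w)$ give mass $w/8\pm u/4$ to $\pm2$, and the remaining mass to $0$. This law has mean $u$, second moment $w$ and fourth moment at most $16$. It is affine in $(u,w)$.

Let $f_0(u)=\cos4\pi u$. Let $f_1=-1$ on $[1/4,3/4]$ and $f_1=f_0$ elsewhere. Put $w_h=3+\delta f_h/160$. Under noise $h$, a pixel of intensity $u$ has law $\Lambda(u,w_h(u))$. Then $V_h(u)=w_h(u)-u^2$ belongs to $\mathcal V_\delta$, and $\|V_0-V_1\|_\infty=\delta/80$.

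The graphs of $w_0$ and $w_1$ coincide outside $(1/4,3/4)$. Above this interval, both lie in the trapezoid spanned by their common points with abscissas $0,1/4,3/4,1$. Therefore every law $\Lambda(u,w_h(u))$ is also obtained by applying noise $1-h$ to a random intensity.

For each bin center $u$ and each $h$, fill $M$ blocks with i.i.d. pixels of law $\Lambda(u,w_h(u))$. This uses $2JM\le K$ blocks, and we give level $0$ to the others. Under noise $h$, the blocks of type $h$ are homogeneous, and the blocks of type $1-h$ come from random clean blocks. The same observation law thus arises from both noises, and (2.2) holds surely. By (E.1), $\mathcal R(\mathcal V_\delta)\ge c\delta$.

**The term $r$: two noises.** Let

$$V_0(u)=1+\tfrac14(u+u^2),\qquad P_u=\mathcal N(u,V_0(u)),\qquad R_u=(1-u)P_0+uP_1 .$$

The laws $P_u$ and $R_u$ have mean $u$ and fourth moment at most $17$. The variance of $R_u$ exceeds that of $P_u$ by $\frac54u(1-u)$. Since $\max V_0<2\min V_0$, we have $\chi^2(R_u\|P_u)\le\chi$ for an absolute constant $\chi\ge1$.

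We will choose a function $\varphi:[0,1]\to[0,1]$ and an integer $K'$ with $2M\le K'\le K$. Put $x=\frac12\log(K'/M)\le\ell$, and take $\varepsilon,S_0,S_1$ from Proposition 5.1. Noise $0$ is $(P_u)$. Noise $1$ and its NLF are

$$P_u^{(1)}=(1-\varepsilon\varphi(u))P_u+\varepsilon\varphi(u)R_u,\qquad V_1(u)=V_0(u)+\tfrac54\varepsilon\varphi(u)\,u(1-u).$$

The two noises coincide at $u=0$ and at $u=1$. Under both, $R_u$ is thus the law of a pixel whose clean value is drawn in $\{0,1\}$.

Let $\tilde P_u=(1-\varphi(u))P_u+\varphi(u)R_u$. This is a mixture of $P_u$ and $R_u$, and also a mixture of $P_u^{(1)}$ and $R_u$. It is therefore obtained, under either noise, from a random clean value in $\{0,u,1\}$. Moreover $P_u^{(1)}=(1-\varepsilon)P_u+\varepsilon\tilde P_u$ and $\chi^2(\tilde P_u\|P_u)\le\chi$.

Apply Proposition 5.1 to $(P_u,\tilde P_u)$. For each noise, it provides a random clean block that is flat at level $u$ with probability at least $e^{-x}=\sqrt{M/K'}$. The two noisy blocks are within $K^{-2}$ in total variation.

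**The term $r$: two images.** Call a bin *active* if $\varphi$ is nonzero at its center, and let $A$ be the number of active bins. Each active bin receives $K'$ independent random blocks as above, with $u$ its center. Each other bin receives $M$ homogeneous blocks at its center. The remaining blocks have level $0$.

The two observations are within $1/K$ in total variation. Provided at most $K$ blocks are used, $V_1\in\mathcal V$, and

$$A\,e^{-\sqrt{K'}/32}\le0.1, \tag{E.3}$$

(E.1) and (E.2) give

$$\mathcal R(\mathcal V)\ge c\,r_N(x)\max_u\varphi(u)u(1-u). \tag{E.4}$$

It remains to choose $\varphi$ and $K'$ so that $x\ge c\ell$.

*Part (i).* Take $\varphi=1$ and $K'=\lfloor K/J\rfloor\ge2M$. As $\varepsilon\le1/5$, $V_1$ is a second order polynomial with nonnegative coefficients. Condition (E.3) holds for $K\ge K_0(J)$, and

$$2x\ge\max(\log2,\ \ell-\log2J)\ge c_J\,\ell .$$

*Part (ii), when $\ell\ge2\log J$.* Make the same choice. Now $K/J\ge M\sqrt{K/M}$. This gives $K'\ge\lfloor\sqrt K\rfloor$, so (E.3) holds once $K$ exceeds an absolute constant. It also gives $K'/M\ge(K/M)^{1/4}$, so $x\ge\ell/8$.

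*Part (ii), when $\ell<2\log J$.* We may assume that $J$ exceeds any given absolute constant, since otherwise the bound $cJ^{-2}$ suffices. As $J\le N$,

$$\varepsilon\le r\le\ell/N+\sqrt{\ell/N}\le CN^{-1/3}\le CJ^{-1/3}.$$

Take $A=\lceil J^{5/6}\rceil$ consecutive bins whose union has its midpoint $u_0$ within $1/J$ of $1/2$. Its length is $w=A/J\ge J^{-1/6}$. Let

$$\varphi(u)=c_1\big(1-4(u-u_0)^2/w^2\big)_+^2 .$$

Since $\varepsilon\le Cw^2$, a small absolute constant $c_1$ ensures $|V_1''-V_0''|\le1$, so $V_1\in\mathcal V_0$.

Take $K'=\lfloor K/(2A)\rfloor$. The active bins use at most $K/2$ blocks, and so do the others. For large $J$ we have $K'\ge\lfloor JM/A\rfloor\ge MJ^{1/7}\ge2M$. Hence (E.3) holds, and $x\ge\frac1{14}\log J\ge\ell/28$.

In each case (E.4) gives $\mathcal R\ge cr$. The largest of the three lower bounds is at least a constant times $r+J^{-2}+\delta$, which completes (ii). ∎

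## Appendix F. Proof of Theorem 6.1.

*Proof.* **Upper bound.** Each block contains $m\ge N/(36\rho^2)$ disjoint square cells of side $3\rho$. In every cell choose a pixel $i$, at the same relative position, whose $\ell^\infty$ ball of radius $\rho$ lies in the cell. These balls are at mutual distance at least $\rho$.

For a fixed lag $v$ with $|v|_\infty\le\rho$, the variables $Z=\frac12(G_i-G_{i+v})^2$ are therefore independent. They have bounded second moments, and

$$\mathbb E[Z]=\sigma(0)-\sigma(v)+\tfrac12(g_i^0-g^0_{i+v})^2 .$$

Hence $\mu_*=\mu_{(M)}=\sigma(0)-\sigma(v)$. After rescaling, and projecting the estimate on $[0,2\sqrt B]$, Theorem 3.3 estimates this quantity with expected error at most $Cr$. Since $\sigma(v)=0$ for $|v|_\infty\ge\rho$, a lag of norm $\rho$ gives $\sigma(0)$. The finitely many remaining values follow by subtraction.

**Lower bound in (i).** Let $\nu$ be uniform on $\{-1/4,1/4\}$. Apply Proposition 5.1 with $P=\mathcal N(1/2,1)$, $\tilde P=P*\nu$ and $x=\ell/4$. Noise $0$ is i.i.d. $\mathcal N(0,1)$. Noise $1$ is i.i.d. with law $\mathcal N(0,1)*((1-\varepsilon)\delta_0+\varepsilon\nu)$. Their variances differ by $\varepsilon/16$, and both satisfy the moment bound.

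For a set $S$, let $g_S$ be the block equal to $1/2$, plus independent variables of law $\nu$ on $S$. Let $z=1/\mathbb E[(1-\varepsilon)^{-\#S_1}]\in[e^{-x},1]$.

Under noise $1$, use $g_S$, where $S$ is drawn with probability $z(1-\varepsilon)^{-\#S}\,\mathbb P(S_1=S)$. A noisy pixel of $S$ has law $(1-\varepsilon)\tilde P+\varepsilon\tilde P*\nu$. Expanding the product over $S$, the noisy block has law $z\mathbf F_1+(1-z)\mathbf F'$, where $\mathbf F'$ is a mixture of products of $P$, $\tilde P$ and $\tilde P*\nu$. Thus $\mathbf F'$ is the law of a random block $g'$, with values in $[0,1]$, corrupted by noise $0$.

Under noise $0$, use $g_{S_0}$ with probability $z$, and $g'$ otherwise. The noisy block has law $z\mathbf F_0+(1-z)\mathbf F'$.

The two block laws are within $K^{-2}$ in total variation. In both cases the clean block is flat with probability at least $ze^{-x}\ge\sqrt{M/K}$. Draw the $K$ blocks independently. Then (E.2) with $K'=K$ and the argument of (E.1) give a risk of at least $c\varepsilon\ge c'r$.

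**Lower bound in (ii).** Let $F_t=\mathcal N(1/2,1+t)$. A Gaussian integral gives $\Gamma(z)=(1-z)^{-1/2}$, so Lemma D.1 applies with $\chi=1$. Take $x=\ell/2$.

Under hypothesis $h$, the noise is $\mathcal N(0,1+h\varepsilon)$. Independently for each block, draw $t$ from $\Pi_h$, then i.i.d. clean pixels of law $\mathcal N(1/2,t-h\varepsilon)$. The noisy block has law $\int F_t^{\otimes N}d\Pi_h(t)$, and the clean block is flat with probability at least $\sqrt{M/K}$.

Since $L^3\le N$, we have $t_*\le1/(30L)$. The probability that some clean pixel leaves $[0,1]$ is therefore at most $2KNe^{-1/(8t_*)}\le2/K$. As before, the risk is at least

$$c\varepsilon\ge c'\,\frac{\ell^2}{\sqrt N\,L^{3/2}} .$$

This is at least $c''r$, because $L^{3/2}\le\sqrt N$ and $\ell\ge\log2$. ∎
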